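# One measurement versus several in the fractional Calderón problem: Hölder stability at analytic backgrounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional Calderón problem is exponentially unstable, and one exterior measurement already gives logarithmic stability. This paper shows that a few more measurements can nevertheless give an exponential gain. We consider real potentials in a Sobolev ball which give a coercive Dirichlet problem and agree with a known smooth background outside a fixed compact subset of the domain. With $d+1$ suitable sources, the inverse problem is Hölder stable at every real analytic potential. At every smooth potential, its modulus of continuity is better than any power of the logarithm. Only one of the two potentials being compared has to be analytic or smooth. For $(d,s)=(3,\frac12)$ we need ten sources and a positive reference potential.

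Consequently, an anomaly in an analytic background can be detected from $N$ noisy samples at a polynomial rate, whereas with one source no test or honest confidence set does better than a power of $\log N$. We also prove a polynomial lower bound valid for any finite number of sources. Its exponent is approached at analytic backgrounds as the support of the anomaly shrinks. If $(d,s)\neq(3,\frac12)$, it is attained at the zero potential in a ball observed from an annulus.

## 1. Introduction

Let $0<s<1$, let $\Omega\subset\mathbb R^d$ be a bounded smooth open set, and put $\Omega_e=\mathbb R^d\setminus\overline\Omega$. Given a potential $f$ and a source $\phi\in C_c^\infty(\Omega_e)$, let $u$ solve
$$((-\Delta)^s+f)u=0\ \text{ in }\Omega,\qquad u|_{\Omega_e}=\phi. \tag{1.1}$$
The Dirichlet-to-Neumann map (DN map) is $\Lambda_f\phi=(-\Delta)^su|_{\mathcal D}$, where $\mathcal D\subset\Omega_e$ is a fixed open set. The DN map determines $f$ [GSU20], and one nonzero source suffices for continuous potentials [GRSU20]. Both problems are logarithmically stable [RS20, Rül21], and the logarithm cannot be removed even for the whole DN map [RS18, BCR24].

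Kow, Nurminen and Railo [KNR25] studied $N$ noisy point values of a single measurement, for potentials equal to $1$ near $\partial\Omega$. They proved logarithmic posterior contraction and a logarithmic minimax lower bound, and they raised the question of uncertainty quantification. Their lower bound comes from the instability of the whole DN map, and it concerns the worst potential in a class. It therefore leaves two questions open. Is the logarithm unavoidable at a given potential, such as the background $f=1$? Is anything lost by using only one source?

We answer both questions for real, compactly supported perturbations in an $H^\beta$ ball. With one source, perturbations of size $(\log N)^{-\beta}$ are undetectable at every interior point of the class (Theorem 2.1). With $d+1$ suitable sources, our main result (Theorem 2.4) gives
$$\|f-f_0\|_{L^\infty}\le C\Big(\sum_{j=0}^d\|(\Lambda_f-\Lambda_{f_0})\phi_j\|_{L^2(\mathcal D)}\Big)^{\theta}$$
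whenever $f_0$ is real analytic. The difference $f-f_0$ may change sign and need not be analytic. In a weaker norm, the estimate even holds for bounded measurable $f$. We then show that no finite family of sources detects perturbations smaller than a multiple of $N^{-\beta/(4(\beta+1+s))}$ at a smooth interior potential, and we give an example attaining this rate (Theorem 2.6). The case $(d,s)=(3,\frac12)$ has different hypotheses and a different exponent, which are stated in Section 2.

As far as we know, earlier estimates of Hölder or Lipschitz type for (1.1) restrict the unknown potential to a finite-dimensional family [RSi19, HL20]. If the two potentials are nonnegative and ordered, a single measured number distinguishes them [HL26]. We assume neither finite dimension nor order. There is no conflict with [RS18, BCR24]. Those works follow Mandache [Man01] and find unstable *pairs* near a given potential, but neither member of the pair can be prescribed.

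The proof is nonlinear. If solutions for $f_0$ satisfy $\sum_i u_iv_i=0$, then the corresponding combination of measurements has no term linear in $f-f_0$. The model relation is
$$x_1\cdot x_1+\dots+x_d\cdot x_d-1\cdot|x|^2=0 .$$
It is unavailable for the Laplacian, because $|x|^2$ is not harmonic. For (1.1), all its factors are local limits of solutions. A commutator identity shows that the remaining term is a quadratic form with principal symbol
$$s(d-2-2s)\,|\xi|^{-2-2s}.$$
This symbol has a strict sign unless $(d,s)=(3,\frac12)$. In that case the next term of the symbol has the sign of the potential. Hence oscillations which are exponentially small in the linearized data leave a polynomially small trace that cannot be cancelled.

Several ingredients have precedents. Rigidity from a second-order term with a sign is reminiscent of Ambarzumian's theorem [Amb29], and second-order effects of oscillating potentials are familiar in homogenization [DVW14]. Our commutator identity is a resolvent analogue of the IMS localization formula. Solutions approximating coordinate functions were used in [CLR20]. For $(d,s)=(3,\frac12)$ we borrow Nash's algebraic solution of the linearized isometric embedding equation [Nas56].

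Section 2 describes the model and states the results. Section 3 contains the deterministic estimates and examples, and Section 4 derives the statistical conclusions. Two lemmas on analyticity and unique continuation are proved in Appendix A.

### Notations

We write $\|\cdot\|_t$ for the norm of $H^t(\mathbb R^d)$ and $\langle\cdot,\cdot\rangle$ for the bilinear $L^2$ pairing. Functions on $\Omega$ are extended by zero, and $L^2_K$ denotes the $L^2$ functions supported in $K$. The symbol class $S^m_{1,0}$ is denoted by $S^m$, and the corresponding operators by $\Psi^m$. We use their standard calculus [Tay81, Chapter II], and formulas for symbols refer to $|\xi|\ge1$. The constants in $\lesssim$ may depend on the geometry, the parameter class, the sources and the reference potential $f_0$. They never depend on the competing potential $f$ or on $N$.

## 2. Main results

Let $d\ge1$. Let $\Omega,\mathcal O,\mathcal D$ be nonempty bounded smooth open sets with $K:=\overline{\mathcal O}\subset\Omega$ and $\overline\Omega\cap\overline{\mathcal D}=\emptyset$. Let $\lambda_1>0$ be the first Dirichlet eigenvalue of $(-\Delta)^s$ in $\Omega$. Fix $-\lambda_1<m_0<M_0$, an integer $\beta>1+d/2$, a number $M>0$, and a background $f_*\in C^\infty(\overline\Omega)$ with $m_0<f_*<M_0$. Define
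$$\mathscr B=\{f\in L^\infty(\Omega): m_0\le f\le M_0,\ f=f_*\text{ in }\Omega\setminus K\},$$
$$\mathscr F=\{f\in\mathscr B:\|f-f_*\|_\beta\le M\}.$$
We call $f_0\in\mathscr F$ *interior* if it satisfies these three inequalities strictly. The setting of [KNR25] corresponds to $f_*=1$ and $m_0=0$, with a norm bound added here.

We call $(d,s)=(3,\frac12)$ the *exceptional case*, and set
$$(k,\tau)=\begin{cases}(9,\,2)&\text{in the exceptional case},\\ (d,\,1+s)&\text{otherwise},\end{cases}\qquad \nu=\frac{\beta}{4(\beta+\tau)}.$$

### 2.1. The statistical model

Fix sources $\phi_0,\dots,\phi_{J-1}\in C_c^\infty(\Omega_e)$ and put $G(f)=(\Lambda_f\phi_j)_j\in L^2(\mathcal D)^J$. We observe $X_{ij}$ and
$$Y_{ij}=(\Lambda_f\phi_j)(X_{ij})+\sigma W_{ij},\qquad 1\le i\le N,\quad 0\le j<J.$$
Here $\sigma>0$ is fixed, the $X_{ij}$ are uniform on $\mathcal D$, the $W_{ij}$ are standard normal, and all these variables are independent. The law of the data is denoted by $\mathbb P_f^N$. For $J=1$ this is the model of [KNR25].

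The *detection radius* $r_N(f_0)$ is the infimum of those $r>0$ for which some test $\Psi$ satisfies
$$\mathbb P^N_{f_0}(\Psi=1)+\sup_{f\in\mathscr F,\ \|f-f_0\|_0\ge r}\mathbb P_f^N(\Psi=0)\le\tfrac12 .$$
Confidence sets $\mathcal C_N$ are *honest at level $1-\alpha$* if $\liminf_N\inf_{f\in\mathscr F}\mathbb P^N_f(f\in\mathcal C_N)\ge1-\alpha$. See [GN21, Chapters 6 and 8] for these notions.

### 2.2. Results with a single measurement

The first theorem is the benchmark for the others. It rests on a dimension count of a familiar kind (compare [Man01] and [GRSU20, Section 6]), arranged so that one of the two potentials is prescribed.

**Theorem 2.1.** *Let $J=1$ and $\phi_0\not\equiv0$, and let $f_0\in\mathscr F$ be interior. There is $c>0$ such that $r_N(f_0)\ge c(\log N)^{-\beta}$ for large $N$. Moreover, confidence sets which are honest at level $1-\alpha$ satisfy*
$$\liminf_{N\to\infty}\mathbb P^N_{f_0}\big(\operatorname{diam}_{L^2}\mathcal C_N\ge c(\log N)^{-\beta}\big)\ge1-2\alpha .$$

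This applies in particular to credible sets with honest coverage, whatever the prior.

### 2.3. Results with several measurements

**Assumption 2.2.** The potential $f_0$ belongs to $\mathscr F\cap C^\infty(\overline\Omega)$. In the exceptional case, $f_0>0$ on $K$.

**Definition 2.3.** Let $f_0\in\mathscr F$ and $\phi_0,\dots,\phi_k\in C_c^\infty(\mathcal D)$. Let $u_i$ solve (1.1) with potential $f_0$ and source $\phi_i$, and put $\rho_i=u_i/u_0$ for $1\le i\le k$. The tuple $(\phi_0,\dots,\phi_k)$ is *adapted* to $f_0$ if $u_0>0$ on $K$ and the following holds at every point of $K$.

- In the nonexceptional case, for all unit vectors $\omega$, the number $\sum_i\partial_i\rho_i-(2+2s)\sum_{i,j}\omega_i\omega_j\partial_j\rho_i$ is nonzero and has the sign of $d-2-2s$.
- In the exceptional case, the $9\times9$ matrix $(\partial^\gamma\rho_i)_{1\le|\gamma|\le2,\,1\le i\le 9}$ is invertible.

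By Lemma 3.2 below, every $f_0\in\mathscr F$ has an adapted tuple. That lemma also gives one finite family of sources which contains an adapted tuple for every $f_0\in\mathscr F$. Thus the sources can be chosen without knowing $f_0$.

**Theorem 2.4.** *Let $f_0$ satisfy Assumption 2.2, and suppose that the sources include a tuple adapted to $f_0$. The following estimates hold for all $f\in\mathscr F$ and $0<\varepsilon\le\frac12$ with $\|G(f)-G(f_0)\|\le\varepsilon$.*

*(i) For every $\mu>0$, we have $\|f-f_0\|_{L^\infty}\le C_\mu|\log\varepsilon|^{-\mu}$.*

*(ii) If $f_0$ is real analytic near $K$, then $\|f-f_0\|_{L^\infty}\le C\varepsilon^\theta$ for some $\theta>0$.*

*The constants $C_\mu,C,\theta$ are independent of $f$ and $\varepsilon$. In the nonexceptional case, both statements hold for all $f\in\mathscr B$ if the $L^\infty$ norm is replaced by the $H^{-2s}$ norm.*

**Theorem 2.5.** *For any finite family of sources there are confidence sets $\mathcal C_N$ with $\inf_{f\in\mathscr F}\mathbb P^N_f(f\in\mathcal C_N)\to1$ and the following property. If $f_0$ and the sources satisfy the hypotheses of Theorem 2.4, then*
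$$r_N(f_0)\lesssim a_N\qquad\text{and}\qquad\mathbb P^N_{f_0}(\operatorname{diam}_{L^\infty}\mathcal C_N\le a_N)\to1$$
*for $a_N=(\log N)^{-\mu}$ and every $\mu>0$. If in addition $f_0$ is real analytic near $K$, the same holds for $a_N=N^{-\kappa}$ and some $\kappa>0$.*

### 2.4. Tightness of the polynomial rate

**Theorem 2.6.**

*(i) Let $f_0\in\mathscr F\cap C^\infty(\overline\Omega)$ be interior. There are $f_n\in\mathscr F$ such that, for every open $\mathcal W\Subset\Omega_e$ and all large $n$,*
$$\|f_n-f_0\|_0\gtrsim n^{-\beta},\qquad\|\Lambda_{f_n}-\Lambda_{f_0}\|_{L^2(\mathcal W)\to L^2(\mathcal D)}\lesssim n^{-2(\beta+\tau)}.\tag{2.1}$$
*Consequently, $r_N(f_0)\gtrsim N^{-\nu}$ for every finite family of sources.*

*(ii) Let $f_*$ be real analytic near $x_0\in\Omega$, with $f_*(x_0)>0$ in the exceptional case. There are $k+1$ sources with the following property. For every $\nu'<\nu$ there is $r>0$ such that $r_N(f_*)\lesssim N^{-\nu'}$ whenever $\mathcal O\subset B_r(x_0)$.*

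*(iii) Let $(d,s)\neq(3,\frac12)$, $\Omega=\{|x|<1\}$, $\mathcal D=\{2<|x|<3\}$ and $f_*=0$. There are $d+1$ explicit sources for which $r_N(0)\simeq N^{-\nu}$. Moreover, finitely many numbers of the form $\langle\Lambda_f\phi_j,\psi\rangle$ distinguish $0$ from every other $f\in\mathscr B$.*

In (iii) we have $m_0<0<M_0$, so the competing potentials may change sign.

### 2.5. Remarks on the scope of the results

In the class of [KNR25], the only analytic potential is the background $1$, so the polynomial rates concern the detection of anomalies. The statements for smooth potentials cover every positive $f_0\in\mathscr F$ with $f_0-1\in C_c^\infty(\mathcal O)$. All upper bounds are pointwise in $f_0$. They do not improve the worst-case estimation rate over $\mathscr F$.

Parts (i) and (ii) of Theorem 2.6 show that the exceptional case is not an artefact of the proof, since the optimal exponent for $d=3$ jumps at $s=\frac12$. For $d=1$, Theorem 2.1 shows that two is the smallest possible number of sources. We do not determine the smallest number for $d\ge2$, nor the exact exponent for a general analytic background and a fixed $\mathcal O$.

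## 3. Estimates for the fractional Schrödinger equation

### 3.1. Estimates for the forward problem

For $f\in\mathscr B$, let $R_f$ be the inverse of $(-\Delta)^s+f$ in $\Omega$ with zero exterior values. It is self-adjoint on $L^2(\Omega)$, with norm at most $(\lambda_1+m_0)^{-1}$. For $\phi\in L^2$ with compact support in $\Omega_e$, put
$$S\phi(x)=-(-\Delta)^s\phi(x)=C_{d,s}\int\frac{\phi(z)}{|x-z|^{d+2s}}\,dz\quad(x\in\Omega),\qquad P_f=R_fS .$$
The adjoints $S^*$ and $P_f^*$ always take values in $L^2(\mathcal D)$. The solution of (1.1) is $\phi+P_f\phi$, and
$$\Lambda_f\phi=(-\Delta)^s\phi-S^*P_f\phi\quad\text{in }\mathcal D.\tag{3.1}$$

Write $(-\Delta)^s=a(D)+E_0$, where $a$ is smooth, positive, and equal to $|\xi|^{2s}$ for $|\xi|\ge1$. Then $E_0$ is smoothing, in the sense that it maps $H^{-t}$ to $H^t$ for all $t$. Interior elliptic regularity for $a(D)$, applied repeatedly to $(-\Delta)^sw=F-fw$, gives
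$$\|\zeta R_fF\|_{t+2s}\lesssim\|F\|_{H^t(\Omega)}\qquad\text{for each }\zeta\in C_c^\infty(\Omega).\tag{3.2}$$
This holds for $0\le t\le\beta$ uniformly in $f\in\mathscr F$, and for all $t\ge0$ if $f$ is a fixed smooth potential.

We use the antilocality theorem [GSU20, Theorem 1.2]: *if $w\in H^t(\mathbb R^d)$ for some real $t$ and $w=(-\Delta)^sw=0$ in a nonempty open set, then $w=0$.* It gives the following form of the Runge approximation from the same paper.

**Lemma 3.1.** *Let $f$ and $t$ be as in (3.2). Every $v\in C_c^\infty(\Omega)$ is a limit in $H^{t+2s}_{\rm loc}(\Omega)$ of functions $P_f\psi$ with $\psi\in C_c^\infty(\mathcal D)$.*

**Proof.** A functional on $H^t(\Omega)$ is an element $w\in H^{-t}(\mathbb R^d)$ supported in $\overline\Omega$. If it annihilates every $S\psi$, then $w=(-\Delta)^sw=0$ in $\mathcal D$, so $w=0$. Thus the functions $S\psi$ are dense in $H^t(\Omega)$. Approximate $((-\Delta)^s+f)v|_\Omega$ by them and apply (3.2). ∎

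**Lemma 3.2.** *There is a finite subset of $C_c^\infty(\mathcal D)$ which contains an adapted tuple for every $f_0\in\mathscr F$.*

**Proof.** The conditions of Definition 2.3 hold if $u_0=1$ and $u_i=x_i$ near $K$. In the exceptional case they hold if $u_0=1$ and $u_1,\dots,u_9$ are the monomials of degrees one and two. They are open conditions in $C^1$ and $C^2$, respectively. For some $t<\beta+2s$, the space $H^t$ embeds in $C^1$, and in $C^2$ in the exceptional case. Hence Lemma 3.1 gives an adapted tuple for each $f_0$.

The map $f\mapsto P_f\phi$ is Lipschitz from $(\mathscr F,\|\cdot\|_{L^\infty})$ to $L^2$. By (3.2) and interpolation, it is continuous into $H^t_{\rm loc}(\Omega)$. So each tuple is adapted to a relatively open subset of $\mathscr F$. Since $\mathscr F$ is compact in $L^\infty$, finitely many tuples suffice. ∎

From now on, fix $f_0\in\mathscr F$ and a real $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$. For $f\in\mathscr B$ write
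$$h=f-f_0,\qquad P=P_{f_0},\qquad R=\chi R_{f_0}\chi,\qquad T=h-hR_fh .$$
The operator $T$ is self-adjoint, satisfies $T=1_KT1_K$, and has $L^2$ operator norm $\lesssim\|h\|_{L^\infty}$. The resolvent identity gives $R_{f_0}T=R_fh$ and $TR_{f_0}=hR_f$. It follows that
$$(I+hR)T=h,\qquad(I-TR)h=T,\qquad(I-TR)(I+hR)=I.\tag{3.3}$$
Together with (3.1), the same relations give Alessandrini's identity in the form
$$(\Lambda_f-\Lambda_{f_0})\phi=P^*TP\phi,\qquad TP\phi=hP_f\phi.\tag{3.4}$$

The next identity underlies both the stability estimate and its sharpness.

**Lemma 3.3.** *Let $u\in L^2$ and $\rho,p\in L^\infty$ be real, and put $g=Tu$. Then*
$$\langle T(\rho u),pu\rangle-\langle g,\rho pu\rangle=\tfrac12\big\langle[p,[\rho,R]]g,g\big\rangle+\big\langle T[\rho,R]g,[p,R]g\big\rangle.\tag{3.5}$$

**Proof.** Multiplication by $\rho$ commutes with $h$. Commuting $\rho$ with the first identity in (3.3) therefore gives $(I+hR)[T,\rho]=h[\rho,R]T$. The other two identities give $[T,\rho]=T[\rho,R]T$. Hence
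$$T(\rho u)=\rho g+T[\rho,R]g,$$
and the same formula holds with $p$ in place of $\rho$. By the symmetry of $T$,
$$\langle T(\rho u),pu\rangle=\langle g,\rho pu\rangle+\big\langle[\rho,R]g,\ pg+T[p,R]g\big\rangle .$$
Finally, $[\rho,R]$ is antisymmetric, so $\langle[\rho,R]g,pg\rangle=\frac12\langle[p,[\rho,R]]g,g\rangle$. ∎

**Lemma 3.4.** *Let $f_0$ be smooth and $\eta=\min\{1,2s\}$. Then $R\in\Psi^{-2s}$, and for $x$ near $K$ its symbol is*
$$q(x,\xi)=|\xi|^{-2s}-f_0(x)|\xi|^{-4s}\mod S^{-4s-\eta}.\tag{3.6}$$
*For finitely many real $\rho_i,p_i\in C_c^\infty(\Omega)$, put*
$$A=\tfrac12\sum_i[p_i,[\rho_i,R]],\qquad\mathbf B=\sum_i\nabla\rho_i\otimes\nabla p_i .$$
*Then $A\in\Psi^{-2s-2}$. Near $K$ its symbol is, modulo $S^{-2s-2-\eta}$,*
$$a_0(x,\xi)=s|\xi|^{-2s-2}\big(\operatorname{tr}\mathbf B-(2+2s)\,\mathbf B\omega\cdot\omega\big),\qquad\omega=\xi/|\xi|.\tag{3.7}$$
*In the exceptional case, if $\mathbf B=I$ near $K$, then the symbol of $A$ near $K$ is $f_0(x)|\xi|^{-4}$ modulo $S^{-5}$.*

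**Proof.** Extend $f_0$ to a function in $C_c^\infty(\mathbb R^d)$, and let $Q$ be a parametrix of $a(D)+f_0$. For large $\xi$, the $x$-derivatives of $(a+f_0)^{-1}$ have order $-4s$. Hence the symbol of $Q$ is $(a+f_0)^{-1}$ modulo $S^{-4s-1}$, which has the expansion (3.6).

Choose $\chi_1\in C_c^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}\chi$. By pseudolocality, $((-\Delta)^s+f_0)\chi_1Q\chi=\chi+E$ with $E$ smoothing. Therefore $R=\chi Q\chi-\chi R_{f_0}E$, and the last term is smoothing by (3.2). This proves (3.6).

The kernel of $A$ is the kernel of $R$ multiplied by $\frac12\mathcal N(x,y)$, where
$$\mathcal N(x,y)=\sum_i(\rho_i(x)-\rho_i(y))(p_i(x)-p_i(y)).$$
This function is symmetric in $x$ and $y$, so Taylor expansion at the midpoint gives
$$\mathcal N(x,y)=\mathbf B\big(\tfrac{x+y}2\big)(x-y)\cdot(x-y)+O(|x-y|^4).$$
Multiplying a kernel by $x_j-y_j$ applies $i\partial_{\xi_j}$ to its symbol. Multiplying it by a smooth function which vanishes to order $l$ on the diagonal lowers the order by $l$. Thus the symbol of $A$ is $-\frac12\sum_{j,l}\mathbf B_{jl}\partial_{\xi_j}\partial_{\xi_l}q$ modulo $S^{-2s-3}$. This gives (3.7).

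If $\mathbf B=I$ near $K$, then $\mathcal N=|x-y|^2+O(|x-y|^4)$ there. In the exceptional case the symbol is therefore $-\frac12\Delta_\xi q$ modulo $S^{-5}$. In $\mathbb R^3\setminus\{0\}$ we have $\Delta|\xi|^{-1}=0$ and $\Delta|\xi|^{-2}=2|\xi|^{-4}$, so the last claim follows from (3.6). ∎

### 3.2. Stability estimates for the inverse problem

Throughout this subsection, $f_0$ is smooth. We begin with a compactness lemma.

**Lemma 3.5.** *Let $0\le t<t'$ and $\delta>0$. There are finitely many $\psi_l\in C_c^\infty(\mathcal D)$ such that*
$$\|g\|_{-t'}\le\delta\|g\|_{-t}+\sum_l|\langle g,P\psi_l\rangle|\qquad\text{for all }g\in L^2_K .$$

**Proof.** By homogeneity, it suffices to consider distributions $g$ supported in $K$ with $\|g\|_{-t'}=1$ and $\|g\|_{-t}\le1/\delta$. They form a compact subset of $H^{-t'}$. By Lemma 3.1, each of them satisfies $|\langle g,P\psi\rangle|>1$ for some $\psi$. This condition is open in $g$, so finitely many $\psi$ suffice. ∎

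The next two lemmas are proved in Appendix A.

**Lemma 3.6.** *If $f_0$ is real analytic near $x_0\in\Omega$, then all $P\psi$ with $\psi\in L^2(\mathcal D)$ extend holomorphically to a fixed complex neighbourhood of $x_0$. The extensions are bounded by $C\|\psi\|_{L^2(\mathcal D)}$.*

**Lemma 3.7.** *Let $K$ be any compact subset of $\Omega$. Let $0<\varepsilon\le\frac12$, and let $g\in L^2_K$ satisfy $\|g\|_0\le1$ and $\|P^*g\|\le\varepsilon$. The following hold with constants independent of $g$ and $\varepsilon$.*

*(a) If $v$ is smooth near $K$, then $|\langle g,v\rangle|\le C_\mu|\log\varepsilon|^{-\mu}$ for every $\mu>0$.*

*(b) Let $f_0$ be real analytic near $K$, and let $U$ be a complex neighbourhood of $K$. There is $\theta\in(0,1)$ such that $|\langle g,v\rangle|\le C\varepsilon^\theta\sup_U|v|$ for all $v$ holomorphic in $U$.*

*(c) Let $f_0$ and $v$ be real analytic near $x_0\in\Omega$, and let $\vartheta<1$. There is $r>0$ such that $|\langle g,v\rangle|\le C\varepsilon^\vartheta$ whenever $K\subset\overline B_r(x_0)$.*

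Now let $(\phi_0,\dots,\phi_k)$ be adapted to $f_0$, with $u_i=P\phi_i$ and $\rho_i=u_i/u_0$ near $K$. In the nonexceptional case put $p_i=x_i$. In the exceptional case define $p_1,\dots,p_9$ near $K$ by the invertible linear system
$$\sum_ip_i\,\partial_j\rho_i=0,\qquad\sum_ip_i\,\partial_j\partial_l\rho_i=-\delta_{jl}.$$
Differentiating the first set of equations and using the second shows that $\mathbf B=I$.

In both cases, cut off $\rho_i$ and $p_i$ outside a neighbourhood of $K$ so that they lie in $C_c^\infty(\Omega)$. Define
$$v_i=p_iu_0\quad(1\le i\le k),\qquad v_0=-\sum_{i=1}^kp_iu_i .$$
These functions do not depend on $f$, and $\sum_{i=0}^ku_iv_i=0$. By Lemma 3.6, they are real analytic near $K$ if $f_0$ is. Finally, put $g_i=Tu_i$ for $0\le i\le k$.

**Proposition 3.8.** *Let $f_0$ satisfy Assumption 2.2. There are finitely many $\psi_l\in C_c^\infty(\mathcal D)$ and a number $\delta_0>0$ such that*
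$$\|g_0\|_{-\tau}^2\lesssim\Big|\sum_{i=0}^k\langle g_i,v_i\rangle\Big|+\sum_l|\langle g_0,P\psi_l\rangle|^2\tag{3.8}$$
*for all $f\in\mathscr B$, provided in the exceptional case that $\|h\|_{L^\infty}\le\delta_0$.*

**Proof.** We have $T(\rho_iu_0)=g_i$, because $\rho_iu_0=u_i$ on $K$. Summing (3.5) over the pairs $(\rho_i,p_i)$ gives
$$\sum_{i=0}^k\langle g_i,v_i\rangle=\langle Ag_0,g_0\rangle+\sum_{i=1}^k\big\langle T[\rho_i,R]g_0,[p_i,R]g_0\big\rangle.\tag{3.9}$$

By Lemma 3.4, Definition 2.3 and Assumption 2.2, one of the operators $\pm A$ has, near $K$, a symbol of order $-2\tau$ whose real part is at least $c|\xi|^{-2\tau}$ for large $\xi$. Since $g_0$ is real and supported in $K$, Gårding's inequality gives
$$|\langle Ag_0,g_0\rangle|\ge c'\|g_0\|_{-\tau}^2-C\|g_0\|^2_{-\tau-s}.$$

The single commutators belong to $\Psi^{-2s-1}$. Hence the last sum in (3.9) is bounded in absolute value by
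$$C\|h\|_{L^\infty}\|g_0\|^2_{-2s-1}.$$
In the nonexceptional case $2s+1=\tau+s$, so this is a lower-order term. In the exceptional case $2s+1=\tau$, and the term is absorbed if $\delta_0$ is small. In both cases,
$$\|g_0\|^2_{-\tau}\lesssim\Big|\sum_{i=0}^k\langle g_i,v_i\rangle\Big|+\|g_0\|^2_{-\tau-s}.$$
Lemma 3.5, with $t=\tau$, $t'=\tau+s$ and $\delta$ small, gives (3.8). ∎

**Proof of Theorem 2.4.** We first bound $h$ in terms of $g_0$. By (3.3),
$$hu_0=g_0+hRg_0 .$$
The function $1/u_0$ is smooth near $K$, and $\|hRg_0\|_0\lesssim\|g_0\|_{-2s}$. Hence $\|h\|_{-2s}\lesssim\|g_0\|_{-2s}$ and $\|h\|_0\lesssim\|g_0\|_0$.

For $f\in\mathscr B$ we have $\|g_i\|_0\lesssim1$. For $f\in\mathscr F$, (3.2) and (3.4) give $\|g_0\|_\beta=\|hP_f\phi_0\|_\beta\lesssim1$. Interpolation yields
$$\|h\|_{-2s}\lesssim\|g_0\|_{-\tau}^{2s/\tau}\qquad(f\in\mathscr B),\tag{3.10}$$
$$\|h\|_0\lesssim\|g_0\|_{-\tau}^{\beta/(\beta+\tau)},\qquad\|h\|_{L^\infty}\lesssim\|h\|_0^{1-d/(2\beta)}\qquad(f\in\mathscr F).\tag{3.11}$$

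It suffices to treat small $\varepsilon$. By (3.4), $\|P^*g_i\|\le\varepsilon$ for every $i$. Lemma 3.5 with $t=0$ and $t'=\tau$ gives $\|g_0\|_{-\tau}\le C\delta+C_\delta\varepsilon$ for every $\delta>0$. By (3.11), it follows that $\|h\|_{L^\infty}\le\delta_0$ if $f\in\mathscr F$ and $\varepsilon$ is small. Thus Proposition 3.8 applies in every case covered by the theorem, and
$$\|g_0\|^2_{-\tau}\lesssim\sum_{i=0}^k|\langle g_i,v_i\rangle|+\varepsilon^2.\tag{3.12}$$

Apply Lemma 3.7 to a fixed multiple of each $g_i$. By part (a), the right-hand side of (3.12) is $O(|\log\varepsilon|^{-\mu})$ for every $\mu$. If $f_0$ is analytic near $K$, it is $O(\varepsilon^\theta)$ by part (b). The theorem follows from (3.10) and (3.11). ∎

### 3.3. Nearly invisible potentials

In the examples we prescribe $g$ and solve for the potential.

**Lemma 3.9.** *Let $f_0\in\mathscr F$ be interior. Let $u\in H^\beta(\mathbb R^d)$ be real and have no zeros on a closed cube $\mathcal Q\subset\mathcal O$. There is $c_0>0$ such that, for every real smooth $g$ supported in $\mathcal Q$ with $\|g\|_\beta\le c_0$, some $f\in\mathscr F$ satisfies $Tu=g$ and $\|f-f_0\|_0\gtrsim\|g\|_0$.*

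**Proof.** By (3.2), $\|Rg\|_\beta\lesssim c_0$. For small $c_0$, the function $u-Rg$ is therefore bounded and bounded away from zero on a fixed neighbourhood of $\mathcal Q$. Put $h=g/(u-Rg)$ there and $h=0$ elsewhere. Then $\|h\|_\beta\lesssim c_0$ and $\|h\|_0\gtrsim\|g\|_0$. In particular, $f=f_0+h\in\mathscr F$ for small $c_0$. By construction $(I+hR)g=hu$, and (3.3) gives $g=Tu$. ∎

We also need finite-rank approximations of $S$. Partition $\Omega$ into finitely many pieces whose diameters are small compared with $\operatorname{dist}(\Omega,\mathcal D)$. On each piece, replace $|x-z|^{-d-2s}$ by its Taylor polynomial of degree $n$ in $x$. This gives operators $S_n$ with
$$\operatorname{rank}S_n\lesssim n^d,\qquad\|S-S_n\|_{L^2(\mathcal D)\to L^2(\Omega)}\lesssim2^{-n}.\tag{3.13}$$

**Proposition 3.10.** *Let $f_0\in\mathscr F$ be interior.*

*(i) For every $0\not\equiv\phi\in C_c^\infty(\Omega_e)$, there are $f_n\in\mathscr F$ with $\|f_n-f_0\|_0\gtrsim n^{-\beta}$ and $\|(\Lambda_{f_n}-\Lambda_{f_0})\phi\|_{L^2(\mathcal D)}\lesssim2^{-n}$.*

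*(ii) If $f_0$ is smooth, there are $f_n\in\mathscr F$ satisfying (2.1).*

**Proof.** (i) The function $u=\chi P\phi$ lies in $H^\beta$. By (1.1) and antilocality, it does not vanish identically in $\mathcal O$. Choose a closed cube $\mathcal Q\subset\mathcal O$ on which it has no zeros.

Divide $\mathcal Q$ into $(C_0n)^d$ equal cubes, and put a rescaled copy of one fixed bump function in each. If the integer $C_0$ is large, (3.13) shows that some nonzero real combination $g$ of these bumps satisfies $S_n^*R_{f_0}g=0$. The supports are disjoint, so $\|g\|_\beta\lesssim n^\beta\|g\|_0$. Normalize $\|g\|_\beta=c_0$ and let $f_n$ be given by Lemma 3.9. By (3.4),
$$(\Lambda_{f_n}-\Lambda_{f_0})\phi=P^*g=(S-S_n)^*R_{f_0}g,$$
and (3.13) proves the claim.

(ii) Take a closed cube $\mathcal Q\subset\mathcal O$ and a nonzero real smooth $b$ supported in it. Apply Lemma 3.9 with $u=\chi$ and
$$g=c_1n^{-\beta}b(x)\sum_{j=1}^d\cos(nx_j),$$
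where $c_1>0$ is small. For large $n$ we have $\|g\|_0\simeq n^{-\beta}$, and $\|g\|_{-t}\lesssim n^{-\beta-t}$ for each $t\ge0$.

Let $\phi\in L^2(\mathcal W)$ and $\psi\in L^2(\mathcal D)$ be real and of norm one. Put $\rho=\chi P\phi$ and $p=\chi P\psi$. By (3.2), these functions range over a bounded subset of $C_c^\infty(\Omega)$, so the estimates below are uniform in $\phi$ and $\psi$. With $A=\frac12[p,[\rho,R]]$, identities (3.4) and (3.5) give
$$\langle(\Lambda_{f_n}-\Lambda_{f_0})\phi,\psi\rangle=\langle g,\rho p\rangle+\langle Ag,g\rangle+\langle T[\rho,R]g,[p,R]g\rangle .$$
The first term decays faster than any power of $n$. The third is $O(\|g\|^2_{-2s-1})$, which suffices because $\tau\le2s+1$. The second is $O(\|g\|^2_{-s-1})$, which suffices in the nonexceptional case.

In the exceptional case, (3.7) gives, uniformly on $K$,
$$A(b\cos nx_j)=n^{-3}a_0(x,e_j)\,b\cos nx_j+O(n^{-4}).$$
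Discarding rapidly oscillating integrals, we obtain
$$\langle Ag,g\rangle=\tfrac12c_1^2n^{-2\beta-3}\int b^2\sum_{j=1}^3a_0(x,e_j)\,dx+O(n^{-2\beta-4}).$$
The integral vanishes, since $\sum_ja_0(x,e_j)=\frac12(3\operatorname{tr}\mathbf B-3\operatorname{tr}\mathbf B)=0$. ∎

## 4. Statistical conclusions

### 4.1. Detection rates and confidence sets

**Proof of Theorem 2.5.** By (3.1), the variables $Z_{ij}=(-\Delta)^s\phi_j(X_{ij})-Y_{ij}$ are noisy values of $H_j(f)=S^*P_f\phi_j$. These functions are bounded on $\mathcal D$, uniformly in $f\in\mathscr F$. Hence, for $\psi\in L^2(\mathcal D)$,
$$\widehat H_j[\psi]=\frac{|\mathcal D|}N\sum_{i=1}^NZ_{ij}\psi(X_{ij})\tag{4.1}$$
is an unbiased estimator of $\langle H_j(f),\psi\rangle$ with variance at most $C\|\psi\|^2/N$.

Take $n=\lceil\log N\rceil$ and an orthonormal basis $(e_l)$ of the range of $S_n^*$. Put $\widehat H_j=\sum_l\widehat H_j[e_l]e_l$. By (3.13),
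$$\sup_{f\in\mathscr F}\mathbb E^N_f\|\widehat H-H(f)\|^2\lesssim\frac{n^d}N+4^{-n}\lesssim\frac{(\log N)^d}N .$$
Define
$$\delta_N=(\log N)^dN^{-1/2},\qquad\mathcal C_N=\{f\in\mathscr F:\|\widehat H-H(f)\|\le\delta_N\}.$$
By Markov's inequality, the coverage tends to one uniformly on $\mathscr F$.

If $f_0\in\mathcal C_N$, then every $f\in\mathcal C_N$ satisfies $\|G(f)-G(f_0)\|\le2\delta_N$. Similarly, the test $1\{f_0\notin\mathcal C_N\}$ has errors tending to zero, uniformly over alternatives with $\|G(f)-G(f_0)\|>2\delta_N$. Both claims now follow from Theorem 2.4 with $\varepsilon=2\delta_N$. ∎

### 4.2. Minimax optimality of the detection rates

The Kullback–Leibler divergence between $\mathbb P^N_f$ and $\mathbb P^N_{f_0}$ is $N\|G(f)-G(f_0)\|^2/(2\sigma^2|\mathcal D|)$. Pinsker's inequality gives
$$\|\mathbb P^N_f-\mathbb P^N_{f_0}\|_{\rm TV}\lesssim\sqrt N\,\|G(f)-G(f_0)\|.\tag{4.2}$$
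If this distance is at most $\frac14$, then the two errors of any test between $f_0$ and $f$ sum to at least $\frac34$. In that case $r_N(f_0)\ge\|f-f_0\|_0$.

**Proof of Theorem 2.1.** Use Proposition 3.10(i) with $n=\lceil\log N\rceil$. The right-hand side of (4.2) is $O(N^{1/2-\log2})$ and tends to zero. This proves the bound on $r_N(f_0)$. It also shows that an honest confidence set contains both $f_0$ and $f_n$ with $\mathbb P^N_{f_0}$-probability at least $1-2\alpha-o(1)$. ∎

**Proof of Theorem 2.6.** (i) Proposition 3.10(ii) gives (2.1). Take $n=\lceil C_0N^{1/(4(\beta+\tau))}\rceil$ with $C_0$ large. Then the distance in (4.2) is at most $\frac14$, and $\|f_n-f_0\|_0\gtrsim N^{-\nu}$.

(ii) Put $f_0=f_*$. Choose a small closed ball centred at $x_0$ near which $f_0$ is analytic, and positive in the exceptional case. Choose an adapted tuple with this ball in place of $K$. The tuple remains adapted for every smaller $K$, with the same analytic functions $v_i$.

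Given $\vartheta<1$, choose $r$ so that Lemma 3.7(c) applies to all the $v_i$. If $\mathcal O\subset B_r(x_0)$, then (3.11) and (3.12) give $\|f-f_0\|_0\lesssim\varepsilon^{2\nu\vartheta}$ whenever $\|G(f)-G(f_0)\|\le\varepsilon\le\frac12$. The test of Section 4.1 yields $r_N(f_0)\lesssim\delta_N^{2\nu\vartheta}$. It remains to take $\vartheta>\nu'/\nu$.

(iii) For the zero potential in the unit ball, the Poisson formula reads
$$P\phi(x)=c(1-|x|^2)^s\int\frac{\phi(z)}{(|z|^2-1)^s|x-z|^d}\,dz,\qquad c>0.$$
As in [RS18, (5)–(6)], we compare it with the classical Poisson formula on the spheres $|z|=\text{const}$. Let $\phi(z)=(|z|^2-1)^sa(|z|^2)H(z)$, where $a\in C_c^\infty(4,9)$ and $H$ is $1$ or a coordinate function. Then
$$P\phi(x)=c'(1-|x|^2)^sH(x)\int\frac{a(t)}{t-|x|^2}\,dt,\qquad c'>0.$$

Choose $0\le b\in C_c^\infty(4,9)$ with $b\not\equiv0$, and put
$$\phi_0(z)=(|z|^2-1)^sb'(|z|^2),\qquad\phi_i(z)=z_i\phi_0(z)\quad(1\le i\le d).$$
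Integration by parts and the identity $\int b'=0$ give
$$\int\frac{b'(t)\,dt}{t-|x|^2}=\int\frac{b(t)\,dt}{(t-|x|^2)^2}>0,\qquad\int\frac{t\,b'(t)\,dt}{t-|x|^2}=|x|^2\int\frac{b'(t)\,dt}{t-|x|^2}.$$
Therefore $u_0>0$, $u_i=x_iu_0$ and $P(|z|^2\phi_0)=|x|^2u_0$ in $\Omega$. The tuple is adapted, and near $K$ the functions $v_i$ are exact solutions:
$$v_i=P\phi_i\quad(1\le i\le d),\qquad v_0=-P(|z|^2\phi_0).$$

By (3.4), every pairing in (3.8) now has the form $\langle(\Lambda_f-\Lambda_0)\phi_j,\psi\rangle$, with $\psi$ in a fixed finite subset of $C_c^\infty(\mathcal D)$. Let $D(f)$ be the largest absolute value of these pairings. It is bounded on $\mathscr B$, so (3.8) gives
$$\|g_0\|^2_{-\tau}\lesssim D(f).$$
By (3.10), $D(f)=0$ implies $f=0$ for $f\in\mathscr B$. By (3.11), $\|f\|_0\lesssim D(f)^{2\nu}$ for $f\in\mathscr F$.

Each pairing has an unbiased estimator of variance $O(1/N)$, obtained from (4.1). Reject $f=0$ if one of these estimators exceeds $C_0N^{-1/2}$ in absolute value. For large $C_0$, Chebyshev's inequality bounds both errors by $\frac14$, uniformly over alternatives with $D(f)\ge2C_0N^{-1/2}$. Hence $r_N(0)\lesssim N^{-\nu}$. Part (i) gives the matching lower bound. ∎

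## Appendix A. Technical proofs

The first proof uses complex distortions, a classical device (see, for example, [Hun86]).

**Proof of Lemma 3.6.** Put $F=S\psi$ and $w=R_{f_0}F$. The function $F$ is holomorphic and bounded by $C\|\psi\|$ in a fixed complex neighbourhood of $x_0$. Choose a real smooth $\zeta$, supported in a small ball around $x_0$ and equal to $1$ on a smaller ball $B$. Put $\kappa_z(x)=x+\zeta(x)z$ and $J_z=1+z\cdot\nabla\zeta$.

For small real $z$, the map $\kappa_z$ is a diffeomorphism preserving $\Omega$. Let $\widetilde H^s(\Omega)$ be the closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R^d)$. A change of variables shows that $w_z=w\circ\kappa_z\in\widetilde H^s(\Omega)$ satisfies
$$\frac{C_{d,s}}2\iint\frac{(w_z(x)-w_z(y))(\varphi(x)-\varphi(y))}{|x-y|^{d+2s}}\,b_z\,dx\,dy+\int(f_0\circ\kappa_z)J_zw_z\varphi=\int(F\circ\kappa_z)J_z\varphi$$
for all $\varphi\in\widetilde H^s(\Omega)$, where
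$$b_z(x,y)=J_z(x)J_z(y)\left(\frac{(\kappa_z(x)-\kappa_z(y))\cdot(\kappa_z(x)-\kappa_z(y))}{|x-y|^2}\right)^{-d/2-s}.$$

The quotient in parentheses is a polynomial in $z$ with bounded coefficients, and it equals $1$ at $z=0$. Thus $b_z$, $f_0\circ\kappa_z$ and $F\circ\kappa_z$ extend to holomorphic $L^\infty$-valued functions of small $z\in\mathbb C^d$. The left-hand side defines an invertible operator at $z=0$, and hence for small $z$. Therefore $w_z$ extends holomorphically with values in $\widetilde H^s(\Omega)$ and norm at most $C\|\psi\|$.

For real $z$ we have $w_z=w(\cdot+z)$ on $B$. Cauchy's estimates give $\|\partial^\gamma w\|_{L^2(B)}\le C^{|\gamma|+1}\gamma!\,\|\psi\|$, and the lemma follows by Sobolev embedding. ∎

The next estimate uses a variant of the Caffarelli–Silvestre extension [CS07]. Propagation of smallness in the extension is also the basis of [RS20, Rül21].

**Lemma A.1.** *There are $C,\theta_0>0$ such that $|\widehat w(\xi)|\le C\varepsilon^{\theta_0}e^{C|\xi|}$ for all $\xi\in\mathbb R^d$, whenever $w\in L^2(\Omega)$, $\|w\|_0\le1$ and $\|S^*w\|\le\varepsilon\le1$.*

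**Proof.** We use a standard consequence of the two-constants theorem. For a locally bounded family of holomorphic functions on a connected open subset of $\mathbb C^m$, an $L^2$ bound $\varepsilon$ on a fixed real ball implies a bound $C\varepsilon^\theta$ on each compact subset. Below, $\theta>0$ may decrease from line to line.

Put
$$\Gamma_z(x,y)=(|x-z|^2+y^2)^{-d/2-s},\qquad\widetilde w(x,y)=\int w(z)\Gamma_z(x,y)\,dz .$$
The set $X=\mathbb R^{d+1}\setminus(\overline\Omega\times\{0\})$ is connected. The functions $\widetilde w$ extend to a locally bounded holomorphic family on a connected complex neighbourhood of $X$. Both $\Gamma_z$ and $\widetilde w$ are even in $y$ and are annihilated by
$$\mathcal L=\Delta_x+\partial_y^2+\frac{1+2s}y\,\partial_y .$$
Comparing Taylor coefficients near $\mathcal D\times\{0\}$ gives
$$\widetilde w(x,y)=\sum_{j\ge0}c_jy^{2j}(-\Delta_x)^j\widetilde w(x,0),\qquad c_j=\prod_{l=1}^j\frac1{4l(l+s)}\le\frac1{(2j)!}.\tag{A.1}$$

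On $\mathcal D$ we have $S^*w=C_{d,s}\widetilde w(\cdot,0)$. Hence $|\widetilde w(\cdot,0)|\le C\varepsilon^\theta$ on a complex ball centred in $\mathcal D$. By Cauchy's estimates and (A.1), the same bound holds for $\widetilde w$ on a real ball in $\mathbb R^{d+1}$. It follows that $|\widetilde w|+|\nabla\widetilde w|\le C\varepsilon^\theta$ on a fixed sphere $\Sigma$ enclosing $\overline\Omega\times\{0\}$.

The function $E_\xi=e^{-ix\cdot\xi}\sum_jc_j(|\xi|y)^{2j}$ satisfies $\mathcal LE_\xi=0$, and $|E_\xi|+|\nabla E_\xi|\le Ce^{C|\xi|}$ on $\Sigma$. The vector field
$$|y|^{1+2s}(\Gamma_z\nabla E_\xi-E_\xi\nabla\Gamma_z)$$
is $C^1$ and divergence free away from $(z,0)$. Its flux through shrinking spheres around $(z,0)$ tends to $c\,e^{-iz\cdot\xi}$, where $c=(d+2s)\int_{\mathbb S^d}|y|^{1+2s}\,dS>0$. Applying the divergence theorem and integrating against $w(z)$, we find
$$c\,\widehat w(\xi)=\int_\Sigma|y|^{1+2s}\big(\widetilde w\,\partial_nE_\xi-E_\xi\,\partial_n\widetilde w\big)\,dS .$$
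The claim follows. ∎

**Proof of Lemma 3.7.** Put $w=R_{f_0}g$, so that $\|w\|_0\lesssim1$ and $\|S^*w\|\le\varepsilon$. If $V\in C_c^\infty(\Omega)$ equals $v$ on $K$, then $\langle g,v\rangle=\langle w,F\rangle$ with $F=((-\Delta)^s+f_0)V$. By Plancherel's theorem and Lemma A.1,
$$|\langle g,v\rangle|\le C\varepsilon^{\theta_0}e^{Cn}\|F\|_0+C\|\widehat F\|_{L^2(|\xi|>n)}\qquad\text{for all }n>0.\tag{A.2}$$

(a) Fix $V$. Then $F\in H^\mu$ for every $\mu$, so the last term is $O(n^{-\mu})$. Take $n=c|\log\varepsilon|$ with $c$ small.

(b) Let $\sup_U|v|\le1$. We use Ehrenpreis cutoffs [Hör90, Theorem 1.4.2]. These are smooth functions $\chi_m$, equal to $1$ on $K$ and supported in a fixed small neighbourhood of $K$, with $|\partial^\gamma\chi_m|\le(Cm)^{|\gamma|}$ for $|\gamma|\le m$. Put $V=\chi_mv$. Cauchy's estimates and Leibniz's rule give
$$|\partial^\gamma V|+|\partial^\gamma(f_0V)|\le C(C_1m)^{|\gamma|}\qquad(|\gamma|\le m).$$
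Therefore
$$|\widehat F(\xi)|\le C(1+|\xi|)^2\min\{1,(C_2m/|\xi|)^m\}.$$
For large $m$, (A.2) with $n=eC_2m$ gives $|\langle g,v\rangle|\le C(\varepsilon^{\theta_0}e^{C_3m}+e^{-m/2})$. Take $m=\lceil c|\log\varepsilon|\rceil$ with $c$ small.

(c) Let $x_0=0$, $\mathcal Q=[-a,a]^d$ and $U=\{z\in\mathbb C^d:\max_j|z_j|<3a\}$. By Lemma 3.6, we can choose $a\le\frac13$ so that $U\cap\mathbb R^d\subset\Omega$ and the functions $f_0$, $v$ and $P\psi$ are holomorphic and bounded on $U$, the last by $C\|\psi\|$. For $g'\in L^2_{\mathcal Q}$ put
$$\|g'\|_*=\sup\{|\langle g',V\rangle|:V\text{ holomorphic in }U,\ |V|\le1\}.$$
By the choice of $U$ and by part (b) applied to $\mathcal Q$,
$$\|P^*g'\|\lesssim\|g'\|_*\lesssim\|P^*g'\|^\theta\|g'\|_0^{1-\theta}.\tag{A.3}$$

Fix $0<t\le\theta/8$, and choose $r<a$ with $4r^t\le at$. Let $g$ be supported in $\overline B_r$. It suffices to estimate $Y=\|g\|_*$, and we may assume $Y>0$. We have
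$$|\langle g,x^\gamma\rangle|\le\min\{Y,Cr^{|\gamma|}\}\lesssim Y^{1-t}r^{t|\gamma|}.$$
By Cauchy's estimates, every polynomial $V$ then satisfies
$$|\langle g,V\rangle|\lesssim Y^{1-t}\sup_{\max_j|z_j|\le2r^t}|V(z)| .$$

Let $(\ell_\gamma)$ be the orthonormal basis of $L^2(\mathcal Q)$ formed by products of Legendre polynomials. By Laplace's integral, the standard Legendre polynomial of degree $j$ is bounded by $(|z|+\sqrt{1+|z|^2})^j\le e^{j|z|}$. Our choice of $r$ therefore gives
$$|\langle g,\ell_\gamma\rangle|\lesssim Y^{1-t}e^{t|\gamma|}.$$
If $V$ is holomorphic and $|V|\le1$ on $U$, then $|\int_{\mathcal Q}V\ell_\gamma|\lesssim3^{-|\gamma|}$, because $\ell_\gamma$ is orthogonal to the Taylor polynomial of $V$ of degree $|\gamma|-1$. Thus, for real $m\ge0$, the function $g^m=1_{\mathcal Q}\sum_{|\gamma|\le m}\langle g,\ell_\gamma\rangle\ell_\gamma$ satisfies
$$\|g^m\|_0\lesssim Y^{1-t}e^{2tm},\qquad\|g-g^m\|_*\lesssim Y^{1-t}e^{-m/2}.$$

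Applying (A.3) to $g^m$ and to $g-g^m$, we get
$$Y\lesssim\|g-g^m\|_*+(\varepsilon+\|g-g^m\|_*)^\theta\|g^m\|_0^{1-\theta}.$$
Put $\tilde\varepsilon=\varepsilon Y^{t-1}$. Dividing by $Y^{1-t}$ and using $2t\le\theta/4$ gives
$$Y^t\lesssim e^{-\theta m/4}+e^{\theta m/4}\,\tilde\varepsilon^{\,\theta}.$$
If $\tilde\varepsilon\le1$, the choice $e^{-m/2}=\tilde\varepsilon$ yields $Y^t\lesssim\tilde\varepsilon^{\,\theta/2}$. If $\tilde\varepsilon>1$, the same bound holds because $Y\lesssim1$. Hence
$$Y^{1-t+2t/\theta}\lesssim\varepsilon .$$
The exponent $\theta$ does not depend on $t$ or $r$. Taking $t$ small proves (c). ∎

## References

[Amb29] V. Ambarzumian. Über eine Frage der Eigenwerttheorie. *Z. Phys.*, 53:690–695, 1929.

[BCR24] H. Baers, G. Covi, and A. Rüland. On instability properties of the fractional Calderón problem. arXiv:2405.08381, 2024.

[CS07] L. Caffarelli and L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations*, 32:1245–1260, 2007.

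[CLR20] M. Cekić, Y.-H. Lin, and A. Rüland. The Calderón problem for the fractional Schrödinger equation with drift. *Calc. Var. Partial Differential Equations*, 59, Paper No. 91, 2020.

[DVW14] V. Duchêne, I. Vukićević, and M. I. Weinstein. Scattering and localization properties of highly oscillatory potentials. *Comm. Pure Appl. Math.*, 67:83–128, 2014.

[GRSU20] T. Ghosh, A. Rüland, M. Salo, and G. Uhlmann. Uniqueness and reconstruction for the fractional Calderón problem with a single measurement. *J. Funct. Anal.*, 279, 108505, 2020.

[GSU20] T. Ghosh, M. Salo, and G. Uhlmann. The Calderón problem for the fractional Schrödinger equation. *Anal. PDE*, 13:455–475, 2020.

[GN21] E. Giné and R. Nickl. *Mathematical foundations of infinite-dimensional statistical models*. Cambridge University Press, 2021.

[HL20] B. Harrach and Y.-H. Lin. Monotonicity-based inversion of the fractional Schrödinger equation II. General potentials and stability. *SIAM J. Math. Anal.*, 52:402–436, 2020.

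[HL26] B. Harrach and Y.-H. Lin. The Calderón problem for the fractional Schrödinger equation at a single point. arXiv:2610.36253, 2026.

[Hör90] L. Hörmander. *The analysis of linear partial differential operators I*. Second edition, Springer, 1990.

[Hun86] W. Hunziker. Distortion analyticity and molecular resonance curves. *Ann. Inst. H. Poincaré Phys. Théor.*, 45:339–358, 1986.

[KNR25] P.-Z. Kow, J. Nurminen, and J. Railo. Bayesian inference for the fractional Calderón problem with a single measurement. arXiv:2511.11068, 2025.

[Man01] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 17:1435–1444, 2001.

[Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63:20–63, 1956.

[Rül21] A. Rüland. On single measurement stability for the fractional Calderón problem. *SIAM J. Math. Anal.*, 53:5094–5113, 2021.

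[RS18] A. Rüland and M. Salo. Exponential instability in the fractional Calderón problem. *Inverse Problems*, 34, 045003, 2018.

[RS20] A. Rüland and M. Salo. The fractional Calderón problem: low regularity and stability. *Nonlinear Anal.*, 193, 111529, 2020.

[RSi19] A. Rüland and E. Sincich. Lipschitz stability for the finite dimensional fractional Calderón problem with finite Cauchy data. *Inverse Probl. Imaging*, 13:1023–1044, 2019.

[Tay81] M. E. Taylor. *Pseudodifferential operators*. Princeton University Press, 1981.
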